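# An Information Bound for Filtered Quadratic Variations, and the Efficiency Ceiling of Wavelet Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ observations of a stationary Gaussian process whose parametric spectral density is comparable to $|x|^{-2d}$, $|d|<1/2$, and satisfies mild regularity conditions. For any family of zero-sum filters, we prove a local minimax bound for all estimators computed from the undecimated quadratic variations of its members of length $O(N^{1-\delta})$. Under identifiability conditions, the Generalized Method of Moments (GMM) approaches this bound. For orthonormal wavelets on $J$ octaves we find the bound in closed form. For the fractional Ornstein-Uhlenbeck (fOU) process with three unknown parameters, the bound for the Hurst parameter $H$ strictly exceeds the Cramér-Rao bound, for every $J$, every parameter value and every time step. With one octave and $H=1/2$, the best efficiency tends to $(3\pi^2-24)/(4\pi^2-24)\approx0.36$ as the time step grows. Finite-difference filters have no such ceiling.

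**MSC:** Primary 62M09, 62F12; secondary 62B10, 42C40.

**Keywords:** Method of Moments, Fisher information, wavelet variance, fractional Ornstein-Uhlenbeck process.

## 1. Introduction

This article asks how well a stationary Gaussian process can be estimated once its trajectory has been reduced to the quadratic variations of a bank of filters. The process is observed with a fixed time step $\alpha$, and the number $N$ of observations increases.

With the whole trajectory, the benchmark is the Fisher information, which Maximum Likelihood attains for regular long-memory models [9]. Quadratic variations are much cheaper to compute, and they have a long history in the estimation of fractional processes (see [20]). Barboza and Viens [2] combined filters of increasing order through Hansen's GMM [17]. They obtained consistent and asymptotically normal estimators, and applied them to the three parameters of the fOU process. Related moment estimators were later studied by Haress and Hu [18] and by Haress and Richard [19]. Guerrier et al. [15] apply GMM to Haar wavelet variances over several octaves.

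The simulations in [2, Section 4] compare finite differences with Daubechies filters and find little difference between them. The errors also tend to decrease as filters are added. One may therefore hope to reach full efficiency with either class, by using more filters or by replacing GMM with a better function of the same statistics. We show that this is impossible for wavelet filters.

For a fixed number of sample autocovariances, the loss of information is a classical subject; see Bruzzone and Kaveh [4], Porat [24], and Kakizawa and Taniguchi [21]. Chamberlain [5] proved the optimality of GMM when nothing is known beyond the moment conditions, and [25] gives bounds of that kind for time series. Our question is different: the model is fully parametric, the restriction is on the data retained, and the number of retained statistics may be almost $N$. Their joint law then contains information that their means do not (see Proposition 2.1). For Haar variances, Greenhall [13] showed that different spectra can have the same means, and Guerrier and Molinari [14] studied parametric identifiability. We know of no earlier efficiency bound for arbitrary functions of a growing filter bank.

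We prove three results.

1. Under Assumption 2.1, no function of the variations of zero-sum filters of length $O(N^{1-\delta})$ improves on the limiting GMM variance of their family (Theorems 2.1 and 2.2). The main tool is a non-asymptotic inequality for a Gaussian quadratic form conditioned on many others (Lemma 2.1).
2. For all orthonormal wavelets on $J$ octaves together, the lost information has an explicit formula, and Daubechies filters alone reach the resulting ceiling in the limit (Theorem 2.3).
3. For the fOU process the loss is never zero. The same holds for the Haar wavelet on all octaves (Proposition 3.1). We also find the exact rate at which the loss decays with $J$, and its limit for large time steps when $H=1/2$ (Propositions 3.2 and 3.3).

The reason for the ceiling is a familiar fact: an orthonormal filter has no autocorrelation at non-zero even lags [10]. The work lies in proving that nonlinear processing cannot recover the missing lags. As in [2], filters are applied at every time index. Decimated wavelet transforms are not covered.

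Section 2 treats general Gaussian processes and Section 3 the fOU process. The lemmas are proved in Appendix A.

## 2. Information in the filtered variations of Gaussian stationary processes

We observe $X=(X_0,\dots,X_{N-1})'$ from a real, centered, stationary Gaussian sequence. Write
$$\langle h\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}h(x)\,dx,\qquad \hat h(k)=\langle he^{-ikx}\rangle .$$
The spectral density $f_\theta$ is normalized so that the autocovariance at lag $k$ is $\hat f_\theta(k)$. The parameter lies in a compact rectangle $\Theta\subset\mathbb R^p$, and $\theta_0$ is an interior point.

**Assumption 2.1.** The functions $f_\theta(x)$ and $\nabla_\theta f_\theta(x)$ are continuous in $(\theta,x)$ for $x\ne0$. There are a constant $C$ and a Lipschitz function $d:\Theta\to(-\frac12,\frac12)$ such that, for $0<|x|\le\pi$,
$$C^{-1}|x|^{-2d(\theta)}\le f_\theta(x)\le C|x|^{-2d(\theta)},\qquad |\nabla_\theta f_\theta(x)|\le Cf_\theta(x)\log\frac{2\pi}{|x|}.$$

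**Definition 2.1.** A *filter* of degree $\ell$ is a non-zero real vector $\mathbf a=(a_0,\dots,a_\ell)$ with $\sum_q a_q=0$. Its *gain* and its *quadratic variation* are
$$\varphi_{\mathbf a}(x)=\Big|\sum_q a_qe^{iqx}\Big|^2,\qquad S_N(\mathbf a)=\sum_{n=\ell}^{N-1}\Big(\sum_q a_qX_{n-q}\Big)^2 .$$

These are the filters of order at least one, which are the ones used for the fOU process in [2].

For a non-empty family $\mathfrak F$ of filters, let $\mathcal V(\mathfrak F)$ be the linear span of their gains. Let $\Pi_\theta$ be the orthogonal projection, in the space of even $L^2$ functions, onto the closure of $f_\theta\mathcal V(\mathfrak F)$. Given a direction $u\in\mathbb R^p$, we write $\dot f=u'\nabla_\theta f_\theta$. Define two symmetric matrices by
$$u'I(\theta)u=\tfrac12\langle(\dot f/f)^2\rangle,\qquad u'I_{\mathfrak F}(\theta)u=\tfrac12\langle(\Pi_\theta(\dot f/f))^2\rangle .$$
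The first is the usual asymptotic Fisher information per observation.

The finite differences have gains $(2-2\cos x)^l$, $l\ge1$. These span all even trigonometric polynomials that vanish at $0$. Since $(1-\cos x)f$ is bounded and almost everywhere positive, $\Pi_\theta$ is the identity for this family, and $I_{\mathfrak F}=I$.

### 2.1. Lower bound

**Theorem 2.1.** *Let Assumption 2.1 hold, and let $L_N=O(N^{1-\delta})$ for some $\delta\in(0,1)$. Let $T_N$ be any measurable function of the variations $S_N(\mathbf a)$, for $\mathbf a\in\mathfrak F$ of degree at most $L_N$, and of the first and last $L_N$ observations. Then, for every non-zero $\mathbf c\in\mathbb R^p$,*
$$\lim_{K\to\infty}\liminf_{N\to\infty}\ \sup_{|\theta-\theta_0|\le K/\sqrt N}N\,E_\theta(T_N-\mathbf c'\theta)^2\ \ge\ \sup_{u:\,\mathbf c'u\ne0}\frac{(\mathbf c'u)^2}{u'I_{\mathfrak F}(\theta_0)u}.\tag{2.1}$$
*The right side equals $\mathbf c'I_{\mathfrak F}(\theta_0)^{-1}\mathbf c$ when the inverse exists.*

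The proof needs three lemmas. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_2$ is the Hilbert-Schmidt norm. For a standard Gaussian vector $\xi\in\mathbb R^N$ and a symmetric matrix $B$, put
$$Z(B)=\xi'B\xi-\operatorname{tr}B,$$
so that $EZ(B)^2=2\|B\|_2^2$.

**Lemma 2.1.** *Let $N\ge3$. Let $\mathcal A\neq\{0\}$ be a linear space of symmetric $N\times N$ matrices, with Hilbert-Schmidt orthonormal basis $A_1,\dots,A_m$, and put $q=\|\sum_kA_k^2\|$. Let $P$ be an orthogonal projection of $\mathbb R^N$ such that $\|PA\|_2\ge\kappa\|A\|_2$ for all $A\in\mathcal A$, where $\kappa>0$. Write $P^\perp=\mathrm{Id}-P$ and*
$$\mathcal G=\sigma\big(\xi'A_1\xi,\dots,\xi'A_m\xi,\ P^\perp\xi\big).$$
*There are $c,C>0$, depending only on $\kappa$, such that if $q\le c/\log^2N$, then every symmetric $B$ satisfies*
$$\big\|E[Z(B)\mid\mathcal G]\big\|_{L^2}\le C\big(\|B_{\mathcal A}\|_2+\|P^\perp B\|_2+\sqrt q\,\|B\|_2\big).$$
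*Here $B_{\mathcal A}$ is the orthogonal projection of $B$ onto $\mathcal A$.*

*Proof.* See Appendix A. ∎

To interpret the lemma, take $P=\mathrm{Id}$ and apply it to $B-B_{\mathcal A}$. It shows that the best predictor of $Z(B)$ from the $m$ quadratic forms differs from the best linear predictor by at most $C\sqrt q\,\|B\|_2$.

We now check its hypotheses for filters. Let $\mathsf T(h)=(\hat h(j-k))_{0\le j,k<N}$. Let $\mathsf C(h)$ be the circulant matrix with eigenvalues $h(x_j)$ at the Fourier frequencies $x_j=2\pi j/N$. Put $\Sigma=\mathsf T(f_\theta)$, write $X=\Sigma^{1/2}\xi$, and define
$$A_\varphi=\Sigma^{1/2}\mathsf C(\varphi)\Sigma^{1/2},\qquad B[h]=\Sigma^{-1/2}\mathsf T(h)\Sigma^{-1/2},\qquad B^\circ[h]=\Sigma^{-1/2}\mathsf C(h)\Sigma^{-1/2}.$$
Let $P^\perp$ project onto the span of the first and last $L$ columns of $\Sigma^{1/2}$. Knowing $P^\perp\xi$ is then the same as knowing the first and last $L$ observations. Let $\mathcal P_L$ be the space of even trigonometric polynomials of degree at most $L$ that vanish at $0$.

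**Lemma 2.2.** *Under Assumption 2.1, the following statements hold when $N/L$ is large enough, with constants independent of $\theta$, $N$ and $L$.*

*(i) $\|A_\varphi\|_2^2\ge cN\langle\varphi^2f_{\tilde\theta}^2\rangle$ for all $\varphi\in\mathcal P_L$ and $|\tilde\theta-\theta|\le1/\log N$.*

*(ii) Every subspace of $\{A_\varphi:\varphi\in\mathcal P_L\}$ has $q\le CL/N$.*

*(iii) $\|PA_\varphi\|_2\ge\kappa\|A_\varphi\|_2$ for all $\varphi\in\mathcal P_L$.*

*(iv) Let $e$ be a fixed even trigonometric polynomial, and suppose that $e(0)=0$ or $d\equiv0$. Then $\|B^\circ[e]\|$ and $\|B[e]-B^\circ[e]\|_2$ are bounded.*

*Proof.* See Appendix A. ∎

**Lemma 2.3.** *Let Assumption 2.1 hold. Fix $\varphi\in\mathcal V(\mathfrak F)$ and an even trigonometric polynomial $e$ with $e(0)=0$. Evaluate the left sides below at $\theta_N\to\theta_0$ and the right sides at $\theta_0$. Then*
$$\lim_N\frac{\|A_\varphi\|_2^2}N=\langle\varphi^2f^2\rangle,\qquad \limsup_N\frac{\|B[\dot f-e]-A_\varphi\|_2^2}N\le\Big\langle\Big(\frac{\dot f-e}f-\varphi f\Big)^2\Big\rangle .$$

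*Proof.* See Appendix A. ∎

*Proof of Theorem 2.1.* Enlarging $L=L_N$ if necessary, assume that $L\to\infty$. Let $\mathcal V_N$ be spanned by the gains of the filters in $\mathfrak F$ of degree at most $L$.

For such a filter, $X'\mathsf C(\varphi_{\mathbf a})X$ is the quadratic variation computed with indices modulo $N$. It differs from $S_N(\mathbf a)$ by a function of the first and last $L$ observations. So $T_N$ is measurable with respect to the $\sigma$-field $\mathcal G_N$ of Lemma 2.1, with $\mathcal A=\{A_\psi:\psi\in\mathcal V_N\}$. As a $\sigma$-field of events about $X$, it does not depend on $\theta$.

Fix $u$ and a sequence $\theta_N=\theta_0+O(N^{-1/2})$. The score at $\theta_N$ in direction $u$ is $\ell_N=\frac12Z(B[\dot f])$. We claim that
$$\limsup_N N^{-1}E_{\theta_N}\big(E_{\theta_N}[\ell_N\mid\mathcal G_N]\big)^2\le u'I_{\mathfrak F}(\theta_0)u.\tag{2.2}$$

At $\theta_0$, write $\dot f/f=g+g^\perp$ with $g=\Pi_{\theta_0}(\dot f/f)$. Given $\varepsilon>0$, choose $\varphi\in\mathcal V(\mathfrak F)$ and an even trigonometric polynomial $e$ with $e(0)=0$ such that
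$$\langle(g-\varphi f)^2\rangle\le\varepsilon^2,\qquad\langle(g^\perp-e/f)^2\rangle\le\varepsilon^2 .$$
The second choice is possible because $(1-\cos x)/f$ is bounded and almost everywhere positive. By Lemmas 2.3 and 2.2(iv), for large $N$,
$$\|B[\dot f]-A_\varphi-B^\circ[e]\|_2\le3\varepsilon\sqrt N .\tag{2.3}$$

Let $\psi\in\mathcal V_N$. Once $N>L+\deg e$,
$$\operatorname{tr}(A_\psi B^\circ[e])=\sum_j\psi(x_j)e(x_j)=N\langle\psi e\rangle=N\big\langle\psi f\,(e/f-g^\perp)\big\rangle .$$
By Lemma 2.2(i), this is at most $C\varepsilon\sqrt N\|A_\psi\|_2$ in absolute value. Hence $\|B^\circ[e]_{\mathcal A}\|_2\le C\varepsilon\sqrt N$, with $C$ independent of $\varepsilon$.

By Lemma 2.2(ii) and (iv), both $\|P^\perp B^\circ[e]\|_2$ and $\sqrt q\,\|B^\circ[e]\|_2$ are $O(\sqrt L)$. Also $q\log^2N\to0$. In view of Lemma 2.2(iii), Lemma 2.1 applies and gives
$$\big\|E[Z(B^\circ[e])\mid\mathcal G_N]\big\|_{L^2}\le C\varepsilon\sqrt N+o(\sqrt N).$$
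Combining this with (2.3) and Lemma 2.3,
$$\limsup_N N^{-1/2}\big\|E[\ell_N\mid\mathcal G_N]\big\|_{L^2}\le\big(\tfrac12\langle\varphi^2f^2\rangle\big)^{1/2}+C\varepsilon .$$
Letting $\varepsilon\to0$ proves (2.2).

We conclude with the van Trees argument [11]. Put $\theta_t=\theta_0+tu$ and $r=K/(|u|\sqrt N)$. Give $t\in[-r,r]$ the density $\varpi(t)=r^{-1}\cos^2(\pi t/2r)$, whose Fisher information is $\pi^2/r^2$. We may assume that the risk of $T_N$ is bounded on this segment. If $\ell_{N,t}$ is the score at $\theta_t$, integration by parts gives
$$\int E_{\theta_t}\Big[(T_N-\mathbf c'\theta_t)\Big(\ell_{N,t}+\frac{\varpi'(t)}{\varpi(t)}\Big)\Big]\varpi(t)\,dt=\mathbf c'u .$$
Since $T_N$ is $\mathcal G_N$-measurable, $\ell_{N,t}$ may be replaced by its conditional expectation. The bound (2.2) holds along every sequence $\theta_N$, so it holds uniformly for $|t|\le r$. By the Cauchy-Schwarz inequality, the lower limit in (2.1) is at least
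$$\frac{(\mathbf c'u)^2}{u'I_{\mathfrak F}(\theta_0)u+\pi^2|u|^2/K^2}.$$
Let $K\to\infty$ and optimize over $u$. ∎

### 2.2. Attainability

Choose increasing finite subfamilies $\mathfrak F_n\subset\mathfrak F$, each with linearly independent gains, such that $\bigcup_n\mathcal V(\mathfrak F_n)=\mathcal V(\mathfrak F)$. Standard GMM theory shows that the variance in (2.1) can be approached.

**Theorem 2.2.** *Let Assumption 2.1 hold. Suppose that $\theta\mapsto(\langle\varphi_{\mathbf a}f_\theta\rangle)_{\mathbf a\in\mathfrak F}$ is injective and that $I_{\mathfrak F}$ is invertible on $\Theta$. For every large fixed $n$, the optimally weighted two-step GMM estimator based on $\mathfrak F_n$ satisfies*
$$\sqrt N(\hat\theta_N-\theta_0)\xrightarrow{d}\mathcal N\big(0,I_{\mathfrak F_n}(\theta_0)^{-1}\big).$$
*Moreover, $I_{\mathfrak F_n}(\theta_0)\to I_{\mathfrak F}(\theta_0)$ as $n\to\infty$.*

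*Proof.* The last statement is the convergence of increasing projections.

Two distinct parameters are separated by the moments of some $\mathfrak F_n$, and so are all nearby pairs. At each $\theta$, some $\mathfrak F_n$ has a moment map with Jacobian of rank $p$, and this map is injective near $\theta$. By compactness of $\Theta^2$, one $n$ gives injectivity and full rank everywhere.

The filtered sequences have bounded spectral densities, so the Breuer-Major theorem gives joint asymptotic normality of their variations [2, Lemma 2.4]. The limiting covariance is $\Omega_{\mathbf{ab}}=2\langle\varphi_{\mathbf a}\varphi_{\mathbf b}f^2\rangle$, as computed in the proof of Lemma 2.3. The Jacobian $G$ has rows $\langle\varphi_{\mathbf a}\nabla_\theta f\rangle'$. By [23, Theorems 2.1 and 3.2], the estimator is consistent and asymptotically normal with covariance $(G'\Omega^{-1}G)^{-1}$. The Gram formula for a projection gives $G'\Omega^{-1}G=I_{\mathfrak F_n}$. ∎

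### 2.3. Wavelet filters

A filter is *orthonormal* if $\sum_qa_qa_{q+2k}=1_{\{k=0\}}$ for all $k$. Equivalently,
$$\varphi_{\mathbf a}(x)+\varphi_{\mathbf a}(x+\pi)=2.\tag{2.4}$$
The wavelet filter that it generates at octave $j\ge1$ has gain
$$\varphi_{\mathbf a,j}(x)=\varphi_{\mathbf a}(2^{j-1}x)\prod_{i=0}^{j-2}\varphi_{\mathbf a}(2^ix+\pi).$$
Let $\mathfrak W_J$ be the family generated by all orthonormal filters at octaves $1,\dots,J$. The Daubechies filter of order $n$ is orthonormal, and its gain has degree exactly $2n-1$ [10]. Up to normalization, the Daubechies banks of [2] belong to $\mathfrak W_1$.

Define the averaging operator
$$\mathsf E_Mh(x)=\frac1M\sum_{k=0}^{M-1}h\Big(x+\frac{2\pi k}M\Big).$$
It keeps the Fourier coefficients at multiples of $M$ and deletes the others.

**Theorem 2.3.** *Let Assumption 2.1 hold, and let $M=2^J$ with $J\ge1$. Then*
$$u'(I-I_{\mathfrak W_J})u=\frac12\min_{c\in\mathbb R}\Big\langle\frac{\big(\mathsf E_M(\dot f/f^2)-c\big)^2}{\mathsf E_M(f^{-2})}\Big\rangle .\tag{2.5}$$
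*The gains of the Daubechies filters of all orders, at octaves $1,\dots,J$, already span $\mathcal V(\mathfrak W_J)$.*

*Proof.* Let $\mathcal U_M$ be the span of the functions $1-\cos kx$ with $M\nmid k$. It consists of the even trigonometric polynomials $\varphi$ such that $\varphi(0)=0$ and $\mathsf E_M\varphi$ is constant. Repeated use of (2.4) gives
$$\mathsf E_{2^{j-1}}\varphi_{\mathbf a,j}=\varphi_{\mathbf a}(2^{j-1}\,\cdot),\qquad \mathsf E_{2^j}\varphi_{\mathbf a,j}=1 .$$
Hence $\mathcal V(\mathfrak W_J)\subset\mathcal U_M$.

The Daubechies gains span $\mathcal U_2$, because their degrees are $1,3,5,\dots$. For $j\ge2$, the first identity above shows that $\varphi_{\mathbf a,j}-\varphi_{\mathbf a}(2^{j-1}\cdot)\in\mathcal U_{2^{j-1}}$. The Daubechies functions $\varphi_{\mathbf a}(2^{j-1}\cdot)$ span the functions $1-\cos(2^{j-1}kx)$ with $k$ odd. By induction on $j$, the Daubechies filters span $\mathcal U_M$.

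Let $\mathcal E_M$ be the space of even, $2\pi/M$-periodic functions $e$ with $e/f\in L^2$ and $\langle e\rangle=0$. Such a function is square integrable away from $0$, and therefore everywhere by periodicity. We claim that
$$(f\,\mathcal U_M)^\perp=\{e/f:e\in\mathcal E_M\}.\tag{2.6}$$

If $e\in\mathcal E_M$ and $\varphi\in\mathcal U_M$, then $\langle e\varphi\rangle=\langle e\,\mathsf E_M\varphi\rangle=0$. Conversely, let $g\perp f\,\mathcal U_M$ and put $e=gf$. Since $x^2f$ is bounded, the formula $\psi\mapsto\langle e(\psi-\psi(0))\rangle$, for even smooth $\psi$, defines an even distribution on the circle. Its Fourier coefficients vanish at $0$ and outside $M\mathbb Z$, so it has mean zero and period $2\pi/M$. It equals $e$ away from $0$. By periodicity it is also a function near $0$. This proves (2.6).

Put $s=\dot f/f^2$ and $w=\mathsf E_M(f^{-2})$, which is bounded below. By (2.6),
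$$2u'(I-I_{\mathfrak W_J})u=\max_{e\in\mathcal E_M}\big(2\langle e\,\mathsf E_Ms\rangle-\langle e^2w\rangle\big).$$
Completing the square shows that the maximizer is $e=(\mathsf E_Ms-c)/w$, where $c$ is chosen so that $\langle e\rangle=0$. It is admissible because $(\mathsf E_Ms)^2\le w\,\mathsf E_M(\dot f^2/f^2)$. The same $c$ is the minimizer in (2.5). ∎

*Remark.* Since $\dot f/f^2$ is the derivative of $-1/f$, the family $\mathfrak W_J$ loses no information anywhere on $\Theta$ if and only if the Fourier coefficients of $1/f_\theta$ at non-zero multiples of $2^J$ do not depend on $\theta$. The AR(1) model is an example.

At the other extreme, the loss can be total. The next example also shows that Theorem 2.1 fails if $L_N$ may be proportional to $N$.

**Proposition 2.1.** *Let $f_\theta=1+\theta\cos2x$ with $\theta\in[\frac14,\frac34]$. Then $I>0$ and $I_{\mathfrak W_1}=0$. For $5\le L<N$, the variations of the filters in $\mathfrak W_1$ of degree at most $L$ allow estimation of $\theta$ with mean squared error $O(1/L)$. If $L=O(N^{1-\delta})$, no function of them has maximal risk of smaller order.*

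*Proof.* Here $\dot f=e=\cos2x$ belongs to $\mathcal E_2$, so $I_{\mathfrak W_1}=0$. In the proof of Theorem 2.1, $B^\circ[e]$ is now exactly orthogonal to $\mathcal A$. Lemmas 2.1 and 2.2 give $E(E[\ell_N\mid\mathcal G_N])^2\le CL$, uniformly in $\theta$. The van Trees argument with a fixed prior gives the lower bound $c/L$.

For the upper bound, use the delayed Haar filters $(0,\dots,0,1,-1)/\sqrt2$. Differences of their variations reveal the last $L-1$ values of $\eta_n=(X_n-X_{n-1})^2$. The sequence $\eta_n\eta_{n+3}$ is finitely dependent and has mean $4+\theta^2/2$. Average it, project onto the range of this mean, and solve for $\theta$. ∎

## 3. Efficiency of wavelet filters for the fractional Ornstein-Uhlenbeck process

### 3.1. Introduction

Consider the stationary solution of $dX_t=-\lambda X_t\,dt+\sigma\,dB_t^H$, observed with step $\alpha$. Let $\theta=(H,\lambda,\sigma)$ range over a compact rectangle in $(0,1)\times(0,\infty)^2$. Put
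$$\beta=\lambda\alpha,\qquad \nu=\sigma^2\alpha^{2H}\Gamma(2H+1)\sin(\pi H).$$
Then $(H,\beta,\nu)$ is a smooth reparametrization. By the spectral representation in [6], the observations have spectral density
$$f_\theta(x)=\nu\sum_{k\in\mathbb Z}\frac{|x+2\pi k|^{1-2H}}{\beta^2+(x+2\pi k)^2}.$$
It is bounded below, and real-analytic on the circle minus $\{0\}$. Separating the term $k=0$ gives
$$f_\theta(x)=|x|^ag_1(x)+g_0(x),\qquad a=1-2H,\qquad g_1(x)=\frac{\nu}{\beta^2+x^2},\tag{3.1}$$
where $g_0$ is even, positive, and analytic in $(\theta,x)$ for $|x|\le\pi$. So Assumption 2.1 holds with $d=\max(H-\frac12,0)$. For $H=\frac12$ the observations form an AR(1) sequence with coefficient $e^{-\beta}$.

We use the following elementary fact. A finite sum of terms $|x|^{a_i}(\log|x|)^{j_i}h_i(x)$, with $h_i$ even and analytic and with distinct pairs $(a_i\bmod2,\ j_i)$, vanishes near $0$ only if every $h_i$ vanishes. Indeed, the non-zero terms have different orders of magnitude at $0$.

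### 3.2. Strict inefficiency

Let $\mathfrak H$ be the Haar family at all octaves $j\ge1$. Write $u_H$ for the first coordinate of $u$, and $\mathbf e_H$ for the first basis vector.

**Proposition 3.1.** *Let $\alpha>0$ and $J\ge1$. The family $\mathfrak W_J$ satisfies the hypotheses of Theorem 2.2. For both $\mathfrak F=\mathfrak W_J$ and $\mathfrak F=\mathfrak H$:*

*(i) If $H\neq\frac12$, then $I-I_{\mathfrak F}$ is positive definite.*

*(ii) If $H=\frac12$, then $u'(I-I_{\mathfrak F})u>0$ whenever $u_H\ne0$.*

*Consequently the bound (2.1) is strictly larger than $\mathbf c'I^{-1}\mathbf c$ for $\mathbf c=\mathbf e_H$. If $H\ne\frac12$, this holds for every $\mathbf c\ne0$.*

*Proof.* Suppose that two parameters give the same moments on $\mathfrak W_J$. The difference of their autocovariances then takes the same value at $0$ and at all lags outside $M\mathbb Z$. This value is zero, since autocovariances tend to zero. The difference of the spectral densities is therefore $2\pi/M$-periodic, and so it is analytic at $0$.

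By (3.1), either the parameters coincide or both have $H=\frac12$. In the second case they coincide as well, because lags $0$ and $1$ determine an AR(1) sequence.

Similarly, if $I_{\mathfrak W_J}u=0$, then $\dot f\in\mathcal E_M$ by (2.6). Hence
$$\dot f=-2u_H|x|^a\log|x|\,g_1+|x|^a\dot g_1+\dot g_0\tag{3.2}$$
is analytic at $0$, which forces $u_H=0$. If $a\ne0$, it also forces $\dot g_1=0$, so $u=0$. If $a=0$, then $u=0$ because the autocovariances at lags $0$ and $1$ have zero derivative. This verifies the hypotheses of Theorem 2.2, and shows that $I$ is invertible.

Now suppose that $u'(I-I_{\mathfrak F})u=0$. We show that $s=\dot f/f^2$ is analytic at $0$.

For $\mathfrak W_J$, formula (2.5) says that $\mathsf E_Ms$ is constant. All the other translates of $s$ in this average are analytic at $0$, so $s$ is too.

For $\mathfrak H$, the gain at octave $j$ multiplied by $1-\cos x$ is a linear combination of $1$, $\cos2^{j-1}x$ and $\cos2^jx$. So $(1-\cos x)\cos(kx)/f$ is orthogonal to $f\mathcal V(\mathfrak H)$ whenever $k\ge1$ is not a power of $2$. It follows that the Fourier series of $(1-\cos x)s$ is supported on $0$ and $\pm2^j$, $j\ge0$. This function is analytic away from $0$, so its Cauchy integral continues across the unit circle away from $1$. By Hadamard's gap theorem, the associated power series has radius of convergence greater than one. Thus $(1-\cos x)s$ is analytic at $0$. Since $s=O(|\log|x||)$, so is $s$.

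If $a=0$, then $\dot f=sf^2$ is analytic, and (3.2) gives $u_H=0$. If $a\ne0$, compare (3.2) with
$$\dot f=s\,\big(|x|^{2a}g_1^2+2|x|^ag_0g_1+g_0^2\big).$$
The exponents $0,a,2a$ are distinct modulo $2$, so $sg_1^2=0$. Hence $\dot f=0$ and $u=0$. This proves (i) and (ii).

For the last statement, take $u=I^{-1}\mathbf c$ in (2.1). When $\mathbf c=\mathbf e_H$, we have $u_H=(I^{-1})_{HH}>0$. ∎

### 3.3. Size of the loss

The next result gives the rate at which further octaves recover the missing information. Put $b=|2H-1|$. Let $\gamma=g_1(0)/f(0)^2$ if $H\le\frac12$, and $\gamma=1/g_1(0)$ if $H>\frac12$. Define
$$\tau(k)=\begin{cases}\dfrac{2\gamma}{\pi}\,\Gamma(1+b)\sin\Big(\dfrac{\pi b}2\Big)\dfrac{\log k}{k^{1+b}},&H\ne\frac12,\\[2mm] \gamma/k,&H=\frac12.\end{cases}$$

**Proposition 3.2.** *For fixed $\theta$ and $\alpha$, as $J\to\infty$,*
$$I-I_{\mathfrak W_J}=\frac{\zeta(2+2b)}{\langle f^{-2}\rangle}\,\tau(2^J)^2\,\big(\mathbf e_H\mathbf e_H'+o(1)\big),$$
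*where $\zeta$ is the Riemann zeta function.*

*Proof.* The function $f^{-2}$ is continuous on the circle, so $\mathsf E_M(f^{-2})\to\langle f^{-2}\rangle$ uniformly. With $s=\dot f/f^2$, formula (2.5) and Parseval's identity give
$$u'(I-I_{\mathfrak W_J})u=\frac{1+o(1)}{\langle f^{-2}\rangle}\sum_{n\ge1}\hat s(Mn)^2.\tag{3.3}$$

Suppose that $H\ne\frac12$, and put $y=|x|^b$. By (3.1), $1/f$ equals $1/(g_0+yg_1)$ if $H<\frac12$, and $y/(g_1+yg_0)$ if $H>\frac12$. Both expressions are analytic in $(y,x,\theta)$ near $y=x=0$. Differentiating in $\theta$ gives, near $0$,
$$s(x)=-2u_H\gamma\,|x|^b\log|x|+s_0(x)+s_1(x),$$
where $s_0$ is smooth and $|s_1^{(j)}(x)|\le C|x|^{b-j}$ for $j=0,1,2$.

A smooth cutoff at $|x|\asymp1/k$ and two integrations by parts show that $s_1$ contributes $O(k^{-1-b})$ to $\hat s(k)$. The Fourier transform of $|x|^b$, divided by $2\pi$, is
$$-\pi^{-1}\Gamma(1+b)\sin(\pi b/2)\,|k|^{-1-b}.$$
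Its derivative in $b$ gives the transform of $|x|^b\log|x|$. Therefore
$$\hat s(k)=u_H\tau(k)+O(k^{-1-b}).$$

If $H=\frac12$, then near $0$ the function $s$ is $-2u_Hg_1f^{-2}\log|x|$ plus a smooth function. So $\hat s(k)=u_H\gamma/k+O(k^{-2})$.

In both cases, substitution in (3.3) gives the result. ∎

The loss thus decays geometrically in $J$, but it can be large for a single octave. The best asymptotic efficiency for $H$, with $\lambda$ and $\sigma$ unknown, is
$$\operatorname{eff}_J=\frac{(I^{-1})_{HH}}{(I_{\mathfrak W_J}^{-1})_{HH}}.$$

**Proposition 3.3.** *At $H=\frac12$, for every $J\ge1$,*
$$\lim_{\lambda\alpha\to\infty}\operatorname{eff}_J=1-\frac{\pi^2}{4^J(\pi^2-6)}.$$

*Proof.* Use the coordinates $(H,\beta,\nu)$. The efficiency does not depend on $\nu$, so take $\nu=2\beta$. Then $\hat f(k)=e^{-\beta|k|}$, and $f\to1$ uniformly as $\beta\to\infty$.

In the directions with $u_H=0$, the functions $\dot f/f^2$ span $\{1,\cos x\}$. By (2.5), no information is lost in these directions. Hence only the $(H,H)$ entry of $I-I_{\mathfrak W_J}$ is non-zero; call it $\Delta$. Taking Schur complements,
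$$\operatorname{eff}_J=1-\frac{\Delta}{i_H},\qquad i_H=\frac12\min_{c_0,c_1}\Big\langle\Big(\frac{\partial_Hf}{f}-(c_0+c_1\cos x)f\Big)^2\Big\rangle .$$

Neither $\Delta$ nor $i_H$ changes when a multiple of $f$ is added to $\partial_Hf$. We may therefore replace $\partial_Hf$ by
$$h(x)=-4\beta\sum_{k\in\mathbb Z}\frac{\log(|x+2\pi k|/\beta)}{\beta^2+(x+2\pi k)^2}.$$
Its Fourier coefficients are $\hat h(k)=-\frac2\pi\mu(\beta k)$, where
$$\mu(t)=\int_{\mathbb R}\cos(ty)\frac{\log|y|}{1+y^2}\,dy .$$
The substitution $y\mapsto1/y$ gives $\mu(0)=0$. The logarithmic singularity at the origin gives $t\mu(t)\to-\pi$ as $t\to\infty$. So $\beta h$ converges in $L^2$ to the function with mean zero and Fourier coefficients $2/|k|$.

Since $f\to1$ uniformly,
$$\beta^2i_H\to\sum_{k\ge2}\frac4{k^2}=4\Big(\frac{\pi^2}6-1\Big),\qquad \beta^2\Delta\to\sum_{n\ge1}\frac4{(Mn)^2}=\frac{4}{M^2}\cdot\frac{\pi^2}{6}.$$
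Dividing gives the claim. ∎

The limits are as follows.

| Octaves $J$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Limiting efficiency | 0.362 | 0.841 | 0.960 | 0.990 |

In this regime, single-octave wavelet filters need about $2.76$ times as many observations as a large bank of finite differences to reach the same asymptotic variance for $H$. This does not contradict the simulations in [2], which use $\lambda\alpha\le0.55$ and at most seven filters. It shows that the agreement observed there does not extend to all time steps and all sizes of the bank.

## Appendix A. Proofs

### Proof of Lemma 2.1

We write $Z(B)$ as a divergence and subtract a vector field tangent to the level sets of the statistics. This idea comes from the variational treatment of Fisher information in [1] and from the Malliavin representation of scores in [7, 12]. The iteration in Step 1 follows an idea of Haagerup and Pisier [16].

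We use two known facts.

* Let $\Xi$ be a $d_1\times d_2$ matrix depending linearly on a standard Gaussian vector, and put $\varsigma^2=\max(\|E\Xi'\Xi\|,\|E\Xi\Xi'\|)$. Then $\Pr(\|\Xi\|\ge t)\le(d_1+d_2)e^{-t^2/2\varsigma^2}$ [26, Theorem 1.5]. In particular, if $d_1,d_2\le N^2$ and $r=2\log N$, then
$$(E\|\Xi\|^r)^{1/r}\le C\varsigma\sqrt r.\tag{A.1}$$
* For a vector field $w$ in the Gaussian Sobolev space $W^{1,2}$, put $\delta(w)=\xi'w-\operatorname{div}w$. Then, for smooth $F$ that is bounded and has a polynomially bounded gradient [3, Chapter 5],
$$E[F\delta(w)]=E[w'\nabla F],\qquad E\delta(w)^2\le E|w|^2+E\|\nabla w\|_2^2.\tag{A.2}$$

Put $Q=\sum_kA_k^2$, and $A_t=\sum_kt_kA_k$ for $t\in\mathbb R^m$. We may assume that $q\le1$. Since $m=\operatorname{tr}Q\le Nq$, we have $q\ge1/N$ and $m\le N$.

Let $Y=Y(\xi)$ be the $N\times m$ matrix with columns $PA_k\xi$. Put $G=Y'Y$ and $\bar G=EG$. The eigenvalues of $\bar G$ lie in $[\kappa^2,1]$, and $EYY'=PQP$.

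**Step 1: concentration of $G$.** Let $\tilde\xi$ be an independent copy of $\xi$, and write $\tilde Y=Y(\tilde\xi)$. Rotating the pair $(\xi,\tilde\xi)$ by $\pi/4$ shows that $Y'Y-\tilde Y'\tilde Y$ has the law of $Y'\tilde Y+\tilde Y'Y$. By Jensen's inequality,
$$E\|G-\bar G\|^r\le2^rE\|Y'\tilde Y\|^r .$$

Condition on $\tilde\xi$ and consider $\Xi=Y'\tilde Y$. Then
$$\|E_\xi\Xi'\Xi\|\le q\|\tilde Y\|^2,\qquad t'(E_\xi\Xi\Xi')t=\sum_l|A_tPA_l\tilde\xi|^2=|Ut|^2,$$
where $U:\mathbb R^m\to(\mathbb R^N)^m$ is the map $t\mapsto(A_tPA_l\tilde\xi)_l$.

The matrix $U$ is linear in $\tilde\xi$. It satisfies
$$E|Ut|^2=\operatorname{tr}(A_tPQPA_t)\le q|t|^2 .$$
For $y=(y_l)\in(\mathbb R^N)^m$, it also satisfies
$$E|U'y|^2=\sum_k\Big|\sum_lA_lPA_ky_l\Big|^2\le q\sum_{k,l}|A_ky_l|^2\le q^2|y|^2 .$$

Apply (A.1) first to $\Xi$, conditionally on $\tilde\xi$, and then to $\tilde Y$ and $U$. This gives $(E\|G-\bar G\|^r)^{1/r}\le Cr\sqrt q$. If $c$ is small enough, Markov's inequality yields
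$$\Pr\big(\|G-\bar G\|\ge\kappa^2/4\big)\le e^{-r}=N^{-2}.\tag{A.3}$$

Let $\chi$ be the piecewise linear function of $\|G-\bar G\|$ that equals $1$ below $\kappa^2/4$ and $0$ above $\kappa^2/2$. On its support, $\|Y\|$ and $\|G^{-1}\|$ are bounded. Also $|\nabla\chi|\le C$, because $\|Y(h)\|^2\le h'Qh\le|h|^2$.

**Step 2: a tangent field.** Let $\varrho=\|B_{\mathcal A}\|_2+\|P^\perp B\|_2+\sqrt q\|B\|_2$. Put $z=Y'B\xi$, and on the support of $\chi$ define
$$t=G^{-1}z,\qquad v=PB\xi-Yt,\qquad w_0=B\xi-v=P^\perp B\xi+Yt .$$
Then $Pv=v$, $Y'v=0$ and $|v|\le|B\xi|$. So $v$ is orthogonal to the gradients of all the statistics that generate $\mathcal G$.

We have $z_k=\xi'A_kPB\xi$, with mean $\operatorname{tr}(A_kB)-\operatorname{tr}(A_kP^\perp B)$. Bessel's inequality gives $|Ez|\le\varrho$. Moreover,
$$\sum_k\operatorname{Var}z_k\le2\sum_k\|A_kPB\|_2^2\le2q\|B\|_2^2 .$$
Thus $E|z|^2\le3\varrho^2$. On the support of $\chi$ we have $|t|+|Yt|\le C|z|$.

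Differentiate the identity $Y'v=0$ in a direction $h$. This gives
$$\partial_ht=G^{-1}\big(Y(h)'v+Y'Bh-Y'A_th\big),\qquad \partial_hw_0=P^\perp Bh+PA_th+Y\partial_ht .$$
We bound the Hilbert-Schmidt norms of these linear maps of $h$. First, $\|A_t\|_2=|t|$. Next, $E\|Y'B\|_2^2=\operatorname{tr}(BPQPB)\le q\|B\|_2^2$. Finally, the map $h\mapsto Y(h)'v$ has squared Hilbert-Schmidt norm $v'Qv\le q|B\xi|^2$. Together these give
$$E\big[\chi^2(|w_0|^2+\|\nabla w_0\|_2^2)\big]\le C\varrho^2.\tag{A.4}$$

**Step 3: conclusion.** Put $w=B\xi-\chi v=\chi w_0+(1-\chi)B\xi$. Then
$$\nabla w=\chi\nabla w_0+(1-\chi)B-v(\nabla\chi)' .$$
The terms of $w$ and $\nabla w$ not covered by (A.4) vanish outside the event in (A.3). They are bounded by $C(\|B\|_2+|B\xi|)$. By the Cauchy-Schwarz inequality, their second moments are at most $C\|B\|_2^2/N\le Cq\|B\|_2^2$. Hence $w\in W^{1,2}$, and (A.2) gives $E\delta(w)^2\le C\varrho^2$.

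If $F$ is a smooth, compactly supported function of the statistics that generate $\mathcal G$, then $\chi v'\nabla F=0$. By (A.2), $E[\delta(\chi v)\mid\mathcal G]=0$. Since $Z(B)=\delta(B\xi)$, we obtain
$$E[Z(B)\mid\mathcal G]=E[\delta(w)\mid\mathcal G],$$
and the lemma follows. ∎

### Proof of Lemma 2.2

Steps 1 and 2 are variants of classical weighted inequalities [8, 22]. We prove the forms needed here.

Use the variable $t=Nx/2\pi\in(-N/2,N/2]$, in which the Fourier frequencies are the integers. Distances are taken modulo $N$. Let $D$ be the circulant matrix with eigenvalues $D_j=((1+|j|)/N)^{-2d(\theta)}$.

**Step 1: $cD\le\Sigma\le CD$.** Let $h$ be a linear combination of $e^{inx}$, $0\le n<N$, viewed as a function of $t$. We claim that, for $|\rho|<1$,
$$\int|h(t)|^2|t|^\rho\,dt\le C\sum_j(1+|j|)^\rho|h(j)|^2 .\tag{A.5}$$

Interpolation from the values $(h(j))$ to $h$ is an isometry from $\ell^2$ to $L^2(dt)$. Its kernel is bounded by $C/(1+\operatorname{dist}(t,j))$. Consider its block with $2^m\le1+|j|<2^{m+1}$ and $2^n\le1+|t|<2^{n+1}$. This block has norm at most $C2^{-|m-n|/2}$: use the isometry if $|m-n|\le1$, and the Hilbert-Schmidt norm otherwise.

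Inserting the weights multiplies this bound by at most $C2^{\rho(n-m)/2}$, and the result is summable in $n-m$. This proves (A.5) with $(1+|t|)^\rho$ on the left. For the region $|t|\le1$, use $|h(t)|\le C\sum_j|h(j)|/(1+|j|)$ and the Cauchy-Schwarz inequality.

Taking $\rho=-2d$ and $\rho=2d$ gives $\mathsf T(f)\le CD$ and $\mathsf T(1/f)\le CD^{-1}$. The inequality $|\langle h_1\bar h_2\rangle|^2\le\langle|h_1|^2f\rangle\langle|h_2|^2/f\rangle$ gives
$$\mathsf T(f)^{-1}\le\mathsf T(1/f).\tag{A.6}$$
Step 1 follows.

**Step 2: polynomials of low degree.** Let $h$ have frequencies in $[-L,L]$. Put $r=N/L$ and $W(t)=(r+|t|)^\rho$, where $-1<\rho\le6$.

Let $\omega$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. For $N>3L$, the kernel $N^{-1}\sum_n\omega(n/L)e^{inx}$ reproduces $h$ from its values at the Fourier frequencies. It is bounded by $Cr^{-1}(1+|t|/r)^{-8}$. Use the Cauchy-Schwarz inequality and $W(t)\le W(k)(1+\operatorname{dist}(t,k)/r)^6$ to obtain
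$$W(t)|h(t)|^2\le\frac Cr\sum_k\frac{W(k)|h(k)|^2}{(1+\operatorname{dist}(t,k)/r)^2}.\tag{A.7}$$

By (A.7), for a small fixed $\varepsilon$ and large $r$, the indices $|k|\le\varepsilon r$ carry at most half of $\sum_kW(k)|h(k)|^2$. This sum is therefore at most $C\mathcal S$, where
$$\mathcal S=\sum_{k\ne0}|k|^\rho|h(k)|^2 .$$
Evaluating (A.7) at integers, and integrating it, we get
$$(1+|j|)^\rho|h(j)|^2\le Cr^{-\min(1,1+\rho)}\mathcal S,\tag{A.8}$$
$$\int|t|^\rho|h(t)|^2dt\le C\mathcal S\qquad\text{if }\rho\ge0.\tag{A.9}$$

**Step 3: the four statements.** They are unchanged by an orthogonal change of the coordinates $\xi$. We may therefore write $X=D^{1/2}V\xi$, where $V=(D^{-1/2}\Sigma D^{-1/2})^{1/2}$. By Step 1, $V$ and $V^{-1}$ are bounded. Now $A_\varphi=V\Lambda_\varphi V$, where $\Lambda_\varphi=D\mathsf C(\varphi)$, and $\|A_\varphi\|_2\asymp\|\Lambda_\varphi\|_2$.

Every $\varphi\in\mathcal P_L$ factors as $(1-\cos x)h$. The eigenvalues of $\Lambda_\varphi$ satisfy
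$$\Lambda_\varphi(j)^2\asymp(|j|/N)^{4-4d}|h(j)|^2 .$$
Changing $d$ by $O(1/\log N)$ changes these weights by bounded factors. So (A.9), with $\rho=4-4d(\tilde\theta)$, proves (i).

By (A.8) with $\rho=4-4d$, we have $\Lambda_\varphi(j)^2\le C(L/N)\|A_\varphi\|_2^2$. Let $A_k=V\Lambda_kV$ be an orthonormal basis of a subspace. Then $\sum_k\Lambda_k(j)^2$ is the squared norm of the functional $A_\varphi\mapsto\Lambda_\varphi(j)$ on that subspace, so it is at most $CL/N$. Since
$$\sum_kA_k^2\le\|V\|^2\,V\Big(\sum_k\Lambda_k^2\Big)V,$$
this proves (ii).

Let $E_0$ be spanned by the first and last $L$ coordinate vectors. The range of $P^\perp$ is $VD^{1/2}E_0$. Let $P_1$ project onto the orthogonal complement of $D^{1/2}E_0$. For every $y$,
$$|PVy|=\operatorname{dist}(Vy,VD^{1/2}E_0)\ge c|P_1y| .$$
The discrete Fourier transforms of vectors in $E_0$ are the values of polynomials with frequencies in $[-L,L]$. By (A.8) with $\rho=-2d$, the diagonal entries of $\mathrm{Id}-P_1$ in the Fourier basis are at most $\frac12$ for large $r$. The matrix $\Lambda_\varphi$ is diagonal in that basis. Hence
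$$\|PA_\varphi\|_2^2\ge c\|P_1\Lambda_\varphi\|_2^2\ge\tfrac c2\|\Lambda_\varphi\|_2^2,$$
which proves (iii).

Under the conditions of (iv), $|e|\le Cf$ and $|e(x_j)|\le CD_j$. So $B[e]$ and $B^\circ[e]$ have bounded operator norms. Their difference has rank at most $2\deg e$, which proves (iv). ∎

### Proof of Lemma 2.3

For two fixed filters $\mathbf a$ and $\mathbf b$, the cross-spectral density of the filtered sequences has squared modulus $\varphi_{\mathbf a}\varphi_{\mathbf b}f_\theta^2$. This density is uniformly bounded, and it converges in $L^2$ as $\theta_N\to\theta_0$. Wick's formula and Parseval's identity give
$$N^{-1}\operatorname{Cov}(S_N(\mathbf a),S_N(\mathbf b))\to2\langle\varphi_{\mathbf a}\varphi_{\mathbf b}f^2\rangle .$$
The difference between $S_N(\mathbf a)$ and $X'\mathsf C(\varphi_{\mathbf a})X$ is bounded in $L^2$. The first statement follows by bilinearity.

Put $h=\dot f-e$. The Fourier coefficients of $h$ are bounded, and $\varphi$ has fixed degree. Therefore
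$$\operatorname{tr}(A_\varphi B[h])=\operatorname{tr}(\mathsf C(\varphi)\mathsf T(h))=N\langle\varphi h\rangle+O(1).$$
After expanding the square in the second statement, it remains to prove that
$$\limsup_NN^{-1}\|B[h]\|_2^2\le\langle h^2/f^2\rangle.\tag{A.10}$$

The matrix $B[h]$ represents the compression of multiplication by $h/f$ to the span of $e^{inx}$, $0\le n<N$, in $L^2(f\,dx/2\pi)$. Let $K_N(x)$ be the sum of the squared moduli of an orthonormal basis of this span. Then
$$\|B[h]\|_2^2\le\langle(h/f)^2fK_N\rangle .$$
With $\mathbf z_x=(e^{inx})_{0\le n<N}$, inequality (A.6) gives
$$K_N(x)=\mathbf z_x^*\Sigma^{-1}\mathbf z_x\le\mathbf z_x^*\mathsf T(1/f)\mathbf z_x=NF_N(x),$$
where $F_N$ is the Fejér mean of $1/f_{\theta_N}$.

For $x\neq0$, joint continuity gives $F_N(x)\to1/f_{\theta_0}(x)$. The Fejér kernel is at most $CN(1+N|x|)^{-2}$, and $|2d|$ is bounded away from $1$ on $\Theta$. Hence $F_N(x)\le C(|x|+1/N)^{2d}$.

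On $|x|\ge1/N$, the integrand $(h/f)^2fF_N$ is therefore bounded by $C\log^2(2\pi/|x|)$. The region $|x|<1/N$ contributes $O(N^{-1}\log^2N)$. Dominated convergence proves (A.10). ∎
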